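# Coupled Search Neural Networks for Size-Independent Coverage and Universal Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search neural networks (RSNNs) read a graph through independent random depth-first searches. Ito, Koutra and Wiens showed that, at maximum degree $\Delta$, $O(\Delta\log(|E|/\delta))$ searches cover all edges with probability $1-\delta$, and they derived universal approximation from this bound. We remove both the logarithm and the failure probability without changing the distribution of any search. On every connected graph, $3(\Delta-1)$ random searches can be coupled so that they always cover every edge, and $4(\Delta-1)$ such searches can be sampled in near-linear time per search. More generally, if every $k$ of the searches must be independent, the optimal worst-case number is $\Theta(k\Delta)$, whatever the size of the graph. The resulting *coupled search neural networks* (CSNNs) are universal on every draw and are isomorphism-invariant in distribution. Dependence is necessary: with independent searches and a bounded adjacency window, even counting edges takes logarithmically many samples.

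## 1 Introduction

Sequence models can learn on graphs by reading sampled traversals [3, 4], but they can only use the edges that the traversals reveal. Ito, Koutra and Wiens [1] therefore replaced random walks by random depth-first searches, each of which visits every node. Their central result [1, Lemma 4.1 and Theorem 4.2] is that, if $|E|\le C|V|$, then

$$m\ \ge\ \frac{\ln(C|V|/\delta)}{\ln\big(\Delta/(\Delta-1)\big)}\tag{1}$$

independent searches give full edge coverage, and hence universal approximation, with probability $1-\delta$. Their later work on canonical tree covers [2] also has a logarithmic coverage guarantee.

To see where the logarithm comes from, consider a long chain with a triangle hanging from each node. A search that enters a triangle from the chain omits one of its two entry edges, chosen by a fair coin. Among many triangles, there is likely to be one where all $m$ coins agree, unless $m$ is logarithmic. Giving two searches opposite coins fixes this and leaves each coin fair. In a general graph there is no fixed list of coins to pair up, because the options at a node depend on the whole earlier course of the search.

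We show that a suitable coupling nevertheless exists on every graph. For a molecule with $\Delta=4$ and 28 edges, (1) asks for 28 searches at $\delta=0.01$. Our efficient sampler uses 12 and never fails, and it still uses 12 on a million edges. Our contributions are as follows.

- **Characterizing Independent Searches.** The budget (1) is essentially necessary for approximation by RSNNs. We also prove that the edges covered by independent searches contain a dense *independent* random set of edges.
- **New Model: Coupled Search Neural Networks.** For every $k$, there are $3(k+1)(\Delta-1)$ random searches that are $k$-wise independent and cover every edge with probability one. For $k=1$, $3(\Delta-1)$ suffice. A lower bound of $\lceil k/2\rceil(\Delta-1)$ matches these up to an absolute constant.
- **Universal Approximation and Invariance.** CSNNs approximate continuous graph functions on every draw, using node tags and one adjacency bit per step.
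- **Efficient Sampling.** Couplings of the optimal order $O(k\Delta)$ can be sampled exactly in $O(|E|)$ operations per search.

## 2 Background and Preliminaries

We fix notation for searches, and then define coverage and the couplings we study.

### 2.1 Notation and Random Searches

Graphs $G=(V,E)$ are finite, simple and connected, with $n=|V|$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. We write $D=\Delta-1$. Two edges are *adjacent* if they share a node, so each edge is adjacent to at most $2D$ others. We write $\mathrm{Perc}(p)$ for the law of a subset of $E$ that contains each edge independently with probability $p$.

A *search* $S=(s_1,\dots,s_n)$ starts at a root $s_1$. At each step it takes the most recently discovered node that still has an undiscovered neighbor, and discovers one such neighbor. The edges used form a spanning tree $T(S)$.

In a *random search*, the root and all choices are uniform. We denote this law by $\mu_G$. Equivalently, each node scans its neighbors in an independent uniform order. This is the process analyzed in [1, Appendix A.2]. (The pseudocode in [1, Appendix B] marks nodes when they are pushed, which defines a different process.)

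### 2.2 Coverage and Coupled Searches

Let $C(S)\subseteq T(S)$ be the set of edges that join consecutive nodes of $S$. Searches $S_1,\dots,S_m$ *cover* $G$ if $\bigcup_i C(S_i)=E$. This is stronger than the condition $\bigcup_iT(S_i)=E$ used in [1]. Our upper bounds give the stronger condition, and our lower bounds hold for the weaker one.

Let $A_t$ be the set of edges from $s_t$ to nodes outside $\{s_1,\dots,s_t\}$. We use two facts throughout.

- **(F1)** The set $A_t$ is determined by $s_1,\dots,s_t$. Each edge lies in exactly one $A_t$. Moreover $|A_1|\le\Delta$, and $|A_t|\le D$ for $t\ge2$.
- **(F2)** If $A_t\ne\emptyset$, then $C(S)\cap A_t=\{s_ts_{t+1}\}$. Under $\mu_G$, this edge is uniform on $A_t$ given $s_1,\dots,s_t$.

**Definition 2.1.** A *$k$-wise independent cover* of $G$ of size $m$ is a random tuple $(S_1,\dots,S_m)$ such that each $S_i$ has law $\mu_G$, every set of at most $k$ of the searches is independent, and the searches cover $G$ with probability one.

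## 3 Expressive Power of Independent Searches

We first show that no sharper analysis of the independent sampler can remove the logarithm from (1). We then identify the structure that allows a coupling to remove it. All proofs are in Appendix A.

### 3.1 The Cost of Independence

A *window-$w$ predictor* is any function of the node sequences, their trees, and the adjacency of all pairs of nodes at most $w$ positions apart in some sequence. On graphs with constant node features, this includes every RSNN with node tags and adjacency window $w$.

**Theorem 3.1 (Independent Searches Require Logarithmic Sampling).** Let $\Delta\ge3$, $w\ge1$, $g\ge1$ and $0<\delta\le1/8$. There are $g+1$ outerplanar graphs, each with $n=g((\Delta-2)w+3)$ nodes and maximum degree at most $\Delta$, with the following property. Suppose that on each of them a window-$w$ predictor, given $m$ independent random searches, estimates $|E|$ with error less than $1/2$ with probability at least $1-\delta$. Then

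$$m\ \ge\ \min\left\{\frac g4,\ \frac{\ln\big(g/(8\delta)\big)}{\ln\big((\Delta-1)/(\Delta-2)\big)}\right\}.$$

For fixed $\Delta,w,\delta$ and $n\to\infty$, this is asymptotic to (1) with $\Delta-1$ in place of $\Delta$.

### 3.2 The Structure of the Covered Edges

The proof of (1) shows that any one edge is missed with probability at most $(1-1/\Delta)^m$. At the price of $2D$ further searches, we may treat all these events as independent.

**Theorem 3.2 (Independent Searches Dominate Percolation).** Let $m\ge2D$ and $\rho=(1-1/\Delta)^{m-2D}$. Independent random searches $S_1,\dots,S_m$ can be coupled with a set $Y\sim\mathrm{Perc}(1-\rho)$ so that $Y\subseteq\bigcup_iC(S_i)$ with probability one.

*Insights of the analysis.* A matching has at most one edge in each $A_t$. For the purpose of containing a matching, one uniform choice from $A_t$ is therefore at least as good as independent choices with probability $1/\Delta$. We make this precise with a hybrid argument of the kind introduced by McDiarmid [7], and then build $m$ matchings greedily.

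## 4 Coupled Search Neural Networks (CSNNs)

A CSNN is an RSNN whose searches are drawn from a $k$-wise independent cover. We describe the sampling rule first, and then turn to coverage, universality, invariance and runtime.

### 4.1 Search via Steered DFS

Fix a linear order on $E$. An edge of $Z\subseteq E$ is *leading* if it precedes every adjacent edge of $Z$. In particular, every edge of a matching is leading. Call a random set $Z$ *diffuse* if, for every edge $e$,

$$\Pr(e\in Z)\le\frac1\Delta\qquad\text{and}\qquad\Pr\big(e\in Z\ \big|\ Z\setminus\{e\}\big)\le\frac1D\quad\text{almost surely}.\tag{2}$$

The search *steered by $Z$* starts at an independent uniform root. If $A_t=\emptyset$, it makes an ordinary random step. Otherwise it proceeds as follows.

1. Put $J=A_1\cup\dots\cup A_{t-1}$, and treat $J$ and $A_t$ as fixed sets. For $e\in A_t$, let $q(e)$ be the probability that $e$ is the first edge of $Z\cap A_t$, given the observed value of $Z\cap J$.
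2. If $Z\cap A_t\neq\emptyset$, follow its first edge.
3. If $Z\cap A_t=\emptyset$, follow $e\in A_t$ with probability $\big(1/|A_t|-q(e)\big)\big/\big(1-\sum_{e'\in A_t}q(e')\big)$.

Step 3 cancels the bias introduced by Step 2.

**Lemma 4.1 (Steering Preserves the Law).** If $Z$ is diffuse, the steered search $S$ is well defined and has law $\mu_G$. Every leading edge of $Z$ belongs to $C(S)$.

### 4.2 From Certain Coverage to Universal Approximation

The following is our main result.

**Theorem 4.2 (Size-Independent Sampling Yields Certain Coverage).**

1. Every graph $G$ has a $1$-wise independent cover of size $3(\Delta-1)$.
2. For every $k\ge1$, every graph $G$ has a $k$-wise independent cover of size $3(k+1)(\Delta-1)$.
3. For all $\Delta\ge3$ and $k\ge1$, there are arbitrarily large outerplanar graphs of maximum degree $\Delta$ on which every $k$-wise independent cover has size at least $\lceil k/2\rceil(\Delta-1)$. This holds even if we only require $\bigcup_iT(S_i)=E$.

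For part 1, we steer each search by one color class of a uniformly random proper edge coloring. For part 2, we apply Theorem 3.2 to $k+1$ batches of searches and link the batches by a parity constraint. The dependence is mild: deleting any one batch leaves fully independent searches.

For comparison, we determine to within one search what is possible when the law of the searches is unrestricted.

**Proposition 4.3 (Unrestricted Searches).** Every graph is covered by $\Delta$ suitably chosen searches. For $\Delta\ge3$, there are outerplanar graphs whose edges are not contained in the trees of any $\Delta-2$ searches.

Keeping the exact law $\mu_G$ thus costs at most a factor of three in the worst-case budget.

We now turn to approximation. As in [1], tag each node $v$ by its position $\tau(v)$ in $S_1$. The *record* $R_i$ of $S_i$ lists, at each position, the node's features, its tag, and one bit that says whether it is adjacent to the previous node. We use the model

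$$f_{\mathrm{CSNN}}(G)=f_{\mathrm{out}}\Big(\frac1m\sum_{i=1}^m f_{\mathrm{seq}}(R_i)\Big).$$

Here $f_{\mathrm{out}}$ is a multilayer perceptron. The encoder $f_{\mathrm{seq}}$ comes from a universal class, meaning one that uniformly approximates continuous functions on compact sets of sequences of bounded length.

**Theorem 4.4 (Universal Approximation on Every Draw).** Let $\mathcal G$ consist of the connected graphs with at most $n_{\max}$ nodes, maximum degree at most $\Delta$, and node features in a compact set $\mathcal X\subset\mathbb R^d$. Let $f:\mathcal G\to\mathbb R^{d'}$ be isomorphism-invariant and continuous in the features. Draw the searches from covers of a fixed size $m$, for example $m=3(\Delta-1)$. For every $\epsilon>0$, there are parameters such that

$$\|f_{\mathrm{CSNN}}(G)-f(G)\|<\epsilon$$

for every $G\in\mathcal G$ and every possible draw.

### 4.3 From Expressivity to Invariance

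Our constructions use an order on the nodes or edges. To remove its effect, we relabel the nodes uniformly at random, run the sampler, and undo the relabeling.

**Theorem 4.5 (Probabilistic Invariance of CSNNs).** With random relabeling, the output is still a $k$-wise independent cover. Every isomorphism $G\to H$ carries the joint law of the searches on $G$ to their joint law on $H$. In particular, $f_{\mathrm{CSNN}}(G)\overset d=f_{\mathrm{CSNN}}(H)$.

**Corollary 4.6 (Monte Carlo Estimates Are Preserved).** For any vector-valued function $\psi$ of one search, $\frac1m\sum_i\psi(S_i)$ has the same moments up to order $k$ as under independent sampling.

Take $\psi$ to be the gradient of the single-search loss in [1, Corollary 4.4]. The averaged gradient is then unbiased for every $k$, and for $k\ge2$ its covariance is also unchanged.

### 4.4 Runtime Complexity

The proof of Theorem 4.2 does not give fast samplers, so we give separate constructions with larger constants. Arithmetic operations and uniform random draws have unit cost.

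**Theorem 4.7 (Efficient Exact Sampling).**

1. A $1$-wise independent cover of size $m=4(\Delta-1)$ can be sampled in $O(m|E|\log\Delta)$ operations.
2. A $k$-wise independent cover of size $m=176(k+1)(\Delta-1)$ can be sampled in $O(m|E|)$ operations, given a table of $O(k)$ explicit probabilities that depend only on $k$ and $\Delta$.

For fixed $\Delta$ and $k$, the sampling cost and the total sequence length are both $O(|V|)$. Under (1), both are of order $|V|\log(|V|/\delta)$.

## 5 Discussion and Conclusion

The logarithmic budget of RSNNs is caused by full independence. Under $k$-wise independence, $\Theta(k\Delta)$ searches are necessary and sufficient in the worst case for certain coverage, and they give universal approximation on every draw.

Our work builds on [1], from which we take the model, the node tags, and the idea of analyzing the first choice made at a node. Size-independent coverage is classical if one changes the objects that the model reads. For example, one can use an Euler tour of the doubled graph, or unrestricted spanning trees through the theorem of Nash-Williams [12]. Our results keep the exact law of a random search.

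Couplings that preserve the law of each *walk* appear in avoidance coupling [6] and in repelling random walks [5], which reduce estimator variance. The lower bound in Theorem 4.2 rests on an inequality of Benjamini, Gurel-Gurevich and Peled [9] for $k$-wise independent bits. Our second sampler uses such bits with restricted Hamming weight, which were studied in the unbiased case in [10].

Several limitations remain. For $k=1$, the optimal budget lies between $\Delta-1$ and $3(\Delta-1)$, and we do not know the leading constant. The constant 176 is not optimized, and that sampler beats (1) only for very large graphs or very small $\delta$. As in [1], the universality theorem does not bound the size of the network. We have not evaluated CSNNs empirically.

## Appendix A. Mathematical Proofs

### A.1 The Cost of Independence (Theorem 3.1)

All our lower bounds use one family of graphs.

**Definition A.1 (Chain of fans).** Let $D\ge2$. A *fan* consists of a hub and a path on $(D-1)w+1$ nodes. The hub is joined by $D$ *spokes* to the path nodes in positions $0,w,\dots,(D-1)w$. The graph $H_{g,w}$ consists of $g$ disjoint fans and a further path $b_1,\dots,b_g$, with $b_j$ joined to the hub of fan $j$.

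This graph is outerplanar, has maximum degree $\Delta$, and has $g((\Delta-2)w+3)$ nodes.

**Lemma A.2.** Suppose that a random search is rooted outside a given fan. Then its tree contains exactly one spoke of that fan, chosen uniformly. The endpoints of every other spoke of the fan are more than $w$ positions apart in the sequence.

*Proof.* The search enters the fan at its hub, at some position $t$, and follows a uniform spoke. It discovers the whole path before returning to the hub, so it uses no other spoke. The end of any other spoke is at distance at least $w$ along the path from $s_{t+1}$. The nodes in between are discovered first, so its position is at least $t+1+w$. ∎

**Proof of Theorem 3.1.** Let $G_0=H_{g,w}$. Choose a spoke $e_j$ in each fan $j$ and put $G_j=G_0-e_j$. Write $\Pr_j$ for the law of the searches on $G_j$. We may assume $m\le g/4$.

Let $\mathcal B$ be the event that the prediction is below $|E(G_0)|-1/2$. Then $\Pr_0(\mathcal B)\le\delta$, and $\Pr_j(\mathcal B)\ge1-\delta$ for $j\ge1$. Let $I$ be the set of fans that contain none of the $m$ roots. Since $\Pr_j(j\notin I)\le m/g\le1/4$, we have

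$$\Pr\nolimits_j(\mathcal B,\ j\in I)\ge1/2 .$$

On $G_0$, let $\mathcal A_j$ be the event that no tree contains $e_j$. Given the roots, the events $\mathcal A_j$ with $j\in I$ depend on the neighbor orders at different hubs. They are therefore independent, and each has probability $\theta=(1-1/D)^m$.

Fix the roots and some $j\in I$. In each search, the only step at which $G_j$ and $G_0$ offer different options is the choice of a spoke at hub $j$. So the searches on $G_j$ have the law of the searches on $G_0$ conditioned on $\mathcal A_j$. By Lemma A.2, the adjacency windows also agree. The roots have the same law on all the graphs, so

$$\Pr\nolimits_0(\mathcal B,\ j\in I,\ \mathcal A_j)=\theta\,\Pr\nolimits_j(\mathcal B,\ j\in I)\ge\theta/2 .$$

Let $N$ count the $j\in I$ for which $\mathcal A_j$ occurs. Then $\mathbb E_0[N\mathbf 1_{\mathcal B}]\ge g\theta/2$ and $\mathbb E_0N^2\le g\theta+(g\theta)^2$. The Cauchy–Schwarz inequality gives

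$$(g\theta)^2/4\le\delta\big(g\theta+(g\theta)^2\big).$$

Hence $g\theta\le\delta/(1/4-\delta)\le8\delta$. Taking logarithms proves the theorem. ∎

### A.2 Domination of Percolation (Theorem 3.2)

**Lemma A.3 (Comparison on matchings).** Let $\mathcal M$ be a family of matchings of $G$. Call an edge set *good* if it contains a member of $\mathcal M$. If $S\sim\mu_G$ and $Z\sim\mathrm{Perc}(1/\Delta)$, then

$$\Pr(C(S)\text{ is good})\ge\Pr(Z\text{ is good}).$$

*Proof.* Take $S$ and $Z$ independent. Let $W_t$ agree with $C(S)$ on $A_1\cup\dots\cup A_t$ and with $Z$ elsewhere. Then $W_0=Z$ and $W_n=C(S)$. We show that passing from $W_{t-1}$ to $W_t$ does not decrease the probability of being good.

Condition on $s_1,\dots,s_t$ and on $Z\setminus A_t$. By (F1) and (F2), this determines the set $W=W_{t-1}\setminus A_t=W_t\setminus A_t$. If $A_t$ is empty or $W$ is good, there is nothing to prove. Otherwise put

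$$B=\{e\in A_t:\ W\cup\{e\}\text{ is good}\}.$$

A matching has at most one edge in $A_t$. Hence $W_{t-1}$ is good exactly when $Z$ meets $B$, which has conditional probability at most $|B|/\Delta$. By (F2), $W_t$ is good with conditional probability $|B|/|A_t|\ge|B|/\Delta$. ∎

**Proof of Theorem 3.2.** Let $\mathcal U$ be a family of subsets of $E$ that is closed under taking supersets. Say that $(W^1,\dots,W^m)$ *succeeds* if there are matchings $M_i\subseteq W^i$ with $\bigcup_iM_i\in\mathcal U$. When all coordinates but one are fixed, success means that the remaining coordinate contains a member of a fixed family of matchings.

Let $Z^1,\dots,Z^m$ be independent with law $\mathrm{Perc}(1/\Delta)$, and independent of the searches. Applying Lemma A.3 to one coordinate at a time gives

$$\Pr\Big(\bigcup_iC(S_i)\in\mathcal U\Big)\ge\Pr\big((C(S_i))_i\text{ succeeds}\big)\ge\Pr\big((Z^i)_i\text{ succeeds}\big).\tag{3}$$

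Now process the edges in a fixed order, giving each at most one color from $[m]$. When $e$ is reached, at most $2D$ colors appear on adjacent edges. Let $F_e$ consist of the smallest $m-2D$ of the other colors. If $e\in Z^i$ for some $i\in F_e$, give $e$ the smallest such color. Otherwise leave it uncolored.

Whatever happened at earlier edges, $e$ is colored with probability exactly $1-\rho$. So the set $Y$ of colored edges has law $\mathrm{Perc}(1-\rho)$. The edges of color $i$ form a matching in $Z^i$, so the right side of (3) is at least $\Pr(Y\in\mathcal U)$.

Strassen's theorem [8] states that random subsets $X,Y$ of a finite set can be coupled with $Y\subseteq X$ if $\Pr(X\in\mathcal U)\ge\Pr(Y\in\mathcal U)$ for every such $\mathcal U$. Apply it to $X=\bigcup_iC(S_i)$, and then draw the searches from their conditional law given $X$. ∎

### A.3 Certain Coverage (Lemma 4.1, Theorem 4.2, Proposition 4.3)

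**Proof of Lemma 4.1.** By (2) and the tower property, $q(e)\le1/\Delta$ when $t=1$, and $q(e)\le1/D$ always. By (F1), $q(e)\le1/|A_t|$. The denominator in Step 3 is the conditional probability that $Z\cap A_t=\emptyset$, so it is positive whenever Step 3 is reached. The probabilities in that step are thus nonnegative and sum to one.

Fix a possible history $\eta$, consisting of $s_1,\dots,s_t$ and a value $z$ of $Z\cap J$. While producing this history, the procedure reads $Z$ only on $J$. Hence $\Pr(\eta\mid Z)=c_\eta\mathbf 1[Z\cap J=z]$ for a constant $c_\eta$. The law of $Z$ given $\eta$ is therefore its law given $Z\cap J=z$.

It follows that, given $\eta$, the search follows $e\in A_t$ with probability

$$q(e)+\big(1/|A_t|-q(e)\big)=1/|A_t|.$$

Steps with $A_t=\emptyset$ have the correct law by construction. So $S\sim\mu_G$.

A leading edge $e$ lies in some $A_t$, and every other edge of $A_t$ is adjacent to it. Thus $e$ is the first edge of $Z\cap A_t$, and Step 2 makes $e=s_ts_{t+1}$. ∎

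**Proof of Theorem 4.2, part 1.** Since $3D\ge2D+1$, greedy coloring shows that $G$ has a proper edge coloring with colors in $[3D]$. Choose one uniformly at random, and let $Z^i$ be the class of color $i$.

By symmetry of the colors, $\Pr(e\in Z^i)=1/(3D)\le1/\Delta$. Given the colors of all other edges, the color of $e$ is uniform on a set of at least $3D-2D=D$ colors. The tower property gives the second inequality in (2), so each $Z^i$ is diffuse.

Let $S_i$ be steered by $Z^i$. Since $Z^i$ is a matching, Lemma 4.1 gives $S_i\sim\mu_G$ and $Z^i\subseteq C(S_i)$. The color classes partition $E$. ∎

**Proof of Theorem 4.2, part 2.** A *batch* is a tuple of $3D$ independent random searches. For a batch, Theorem 3.2 has $\rho=(1+1/D)^{-D}\le1/2$. After independent thinning, a batch can therefore be coupled with a set $Y\sim\mathrm{Perc}(1/2)$ whose edges it covers. Let $\kappa(\cdot\mid Y)$ be the conditional law of the batch in this coupling.

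For each edge $e$ independently, draw a uniform vector in $\{0,1\}^{k+1}$ with an odd number of ones. Let $Y^j$ be the set of edges whose $j$th coordinate is one. Then $\bigcup_jY^j=E$, and any $k$ of the sets $Y^j$ are independent with law $\mathrm{Perc}(1/2)$.

Given these sets, draw $k+1$ batches independently, the $j$th from $\kappa(\cdot\mid Y^j)$. Together they cover $E$. Any $k$ of the batches are independent, and each consists of independent random searches. Finally, any $k$ searches lie in at most $k$ batches. ∎

For part 3 we use the following form of [9, Theorem 27], for which we include a short proof.

**Lemma A.4.** Let $I_1,\dots,I_m$ be $k$-wise independent bits with mean $p\in(0,1)$. If $N=\sum_iI_i\ge1$ almost surely, then $mp\ge\lceil k/2\rceil$.

*Proof.* Put $a=\lceil k/2\rceil$. We have $m>k$, since otherwise $\Pr(N=0)>0$. Expanding the products gives

$$\sum_{|J|=a}\ \prod_{i\in J}\Big(1-\frac{I_i}{p}\Big)=P(N),\qquad P(x)=\sum_{j=0}^a\binom{m-j}{a-j}\Big(-\frac1p\Big)^j\binom xj .$$

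Here $P(0)=\binom ma>0$ and $P(1)=\binom ma\big(1-a/(mp)\big)$. Suppose $mp<a$. Then $P(x)=(x-x_0)Q(x)$ for some $x_0\in(0,1)$, where $\deg Q=a-1$ and $Q(0)\ne0$.

Both $P(N)Q(N)$ and $Q(N)^2$ have degree at most $2a-1\le k$ in the bits. Their expectations may therefore be computed under full independence. Each $J$ contains an index missing from any given monomial of $Q(N)$, so $\mathbb E[P(N)Q(N)]=0$. Also $\mathbb E[Q(N)^2]\ge(1-p)^mQ(0)^2>0$. But $N\ge1$ implies $P(N)Q(N)\ge(1-x_0)Q(N)^2$, a contradiction. ∎

**Proof of Theorem 4.2, part 3.** Put $a=\lceil k/2\rceil$ and take $H_{g,1}$ with $g>aD^2$. Fix a spoke $e$, and let $I_i$ indicate that $e\in T(S_i)$. A root lies in the fan of $e$ with probability less than $1/g$. By Lemma A.2, the common mean $p$ satisfies $0<p<1$ and $p\le1/D+1/g$. Lemma A.4 gives

$$m\ge\frac{aD}{1+D/g}\ge aD-\frac{aD^2}{g}>aD-1 .$$

Since $m$ is an integer, $m\ge aD$. ∎

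**Proof of Proposition 4.3.** Let $U$ be the graph of uncovered edges, and suppose it has maximum degree $d\ge1$. We show that one more search lowers this degree.

Consider the matrix with entry $1/d$ at $(u,v)$ for $uv\in U$, entry $1-\deg_U(v)/d$ at $(v,v)$, and zeros elsewhere. It is doubly stochastic, so by Birkhoff's theorem its support contains a permutation $\sigma$. For every $v$, either $\sigma(v)=v$ or $v\sigma(v)\in U$. No node of degree $d$ in $U$ is fixed.

Run a search that moves from each newly discovered node $v$ to $\sigma(v)$ whenever $\sigma(v)$ is undiscovered. Once the first node of a cycle of $\sigma$ is discovered, the remaining nodes of that cycle follow consecutively. So every node that is not fixed meets an edge of $U\cap C(S)$, and the maximum uncovered degree drops. After at most $\Delta$ searches it is zero.

For the lower bound, take $H_{g,1}$ with $g\ge D$. Given $D-1$ searches, some fan contains none of their roots. As in Lemma A.2, each tree contains only one of the $D$ spokes of that fan. ∎

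### A.4 Universality and Invariance (Theorems 4.4 and 4.5, Corollary 4.6)

**Proof of Theorem 4.4.** Define $\phi(R_i)=(n,X,B_i)$. Here $X$ lists the features in tag order, and $B_i$ is the adjacency matrix of $C(S_i)$ in tag order. Both are padded with zeros to size $n_{\max}$. The possible records lie in finitely many disjoint compact sets, one for each choice of length, tags and bits. The map $\phi$ is continuous on each of them.

The mean of the $\phi(R_i)$ is $(n,X,\bar B)$, where $\bar B$ has entries in $\{0,1/m,\dots,1\}$. Because the searches cover $G$, the nonzero entries of $\bar B$ are exactly the edges of $G$ in tag order.

Let $\mathcal K$ be the set of all triples of this form that describe a graph in $\mathcal G$. It is a finite disjoint union of copies of the sets $\mathcal X^n$, so it is compact. Let $F$ send a triple to the value of $f$ on the graph it describes. Then $F$ is continuous on $\mathcal K$. By invariance of $f$, we have $F(n,X,\bar B)=f(G)$ on every draw.

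Multilayer perceptrons are dense in the continuous functions on a compact set [13], so we can choose $f_{\mathrm{out}}$ within $\epsilon/2$ of $F$ on $\mathcal K$. By uniform continuity near $\mathcal K$, there is $\gamma>0$ such that moving a point of $\mathcal K$ by at most $\gamma$ changes $f_{\mathrm{out}}$ by less than $\epsilon/2$. Choose $f_{\mathrm{seq}}$ uniformly within $\gamma$ of $\phi$. The mean over the searches then moves by at most $\gamma$, and the total error is less than $\epsilon$. ∎

**Proof of Theorem 4.5.** The law $\mu_G$ does not depend on node names. So, for each fixed relabeling, the searches cover $G$, and any $k$ of them are independent with law $\mu_G$. Both properties survive averaging over relabelings.

Let $\pi:G\to H$ be an isomorphism and let $\beta:V(H)\to[n]$ be a uniform bijection. Then $\beta\circ\pi$ is a uniform relabeling of $G$, and the two relabeled graphs are equal. If we use the same sampler output for both, $\pi$ maps the searches on $G$ to those on $H$. The records then coincide. ∎

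**Proof of Corollary 4.6.** A moment of order at most $k$ expands into terms that each involve at most $k$ searches. ∎

### A.5 Efficient Sampling (Theorem 4.7)

Both samplers give each edge a small set of labels from $[m]$, where $m=2h$. We let $Z^i$ be the set of edges that carry label $i$, and we steer $S_i$ by $Z^i$, using independent fresh randomness for each $i$. By Lemma 4.1, we obtain a cover if each $Z^i$ is diffuse and each edge is leading in some $Z^i$.

Each edge draws from a set of $h$ labels that earlier adjacent edges do not carry. It also draws from the complementary set in the same way. This makes the law of each $Z^i$ simple enough to compute $q(e)$ quickly.

**Proof of Theorem 4.7, part 1.** Put $h=2D$. Identify $V$ with $[n]$, and call the larger endpoint of an edge its *owner*. Let $E_v$ be the set of edges owned by $v$, so $|E_v|\le\Delta\le h$. Order the edges by owner, breaking ties arbitrarily.

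*Labels.* Process $v=1,\dots,n$, giving each edge of $E_v$ two labels. For $e=uv\in E_v$, the previously labeled edges at $u$ carry at most $2D=h$ labels. Choose a set $F_e$ of $h$ labels that avoids them.

Form a bipartite graph with right side $[m]$ and two left nodes for each $e\in E_v$. Join the first left node to $F_e$ and the second to $[m]\setminus F_e$. Left degrees equal $h$, and right degrees equal $|E_v|\le h$. By König's edge-coloring theorem, this graph splits into $h$ matchings, and each of them covers the left side.

Pick one of these matchings uniformly, and give $e$ the labels matched to its two left nodes. Then $e$ receives a uniform label from $F_e$ and a uniform label from its complement. No label is used twice in $E_v$.

*Coverage.* Let $i$ be the label that $e=uv\in E_v$ receives from $F_e$. No other edge owned by $v$ carries $i$. Any adjacent edge with a smaller owner contains $u$, so it does not carry $i$, by the choice of $F_e$. Hence $e$ is leading in $Z^i$.

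*Law.* Fix $i$. Given all earlier choices, $Z^i\cap E_v$ equals $\{e\}$ with probability $1/h$ for each $e\in E_v$, and is otherwise empty. These sets are therefore independent over $v$. Thus $\Pr(e\in Z^i)=1/h\le1/\Delta$, and

$$\Pr\big(e\in Z^i\ \big|\ Z^i\setminus\{e\}\big)\le\frac1{h-|E_v|+1}\le\frac1D .$$

*Runtime.* A bipartite graph with $M$ edges and maximum degree $h$ can be split into $h$ matchings in $O(M\log h)$ time [11]. Labeling therefore costs $O(m|E|\log\Delta)$.

During search $i$, let $c_x$ count the edges of $E_x$ read so far. Put $r_x=0$ if one of them was in $Z^i$, and $r_x=1/(h-c_x)$ otherwise. For $e\in A_t\cap E_x$, independence over owners gives

$$q(e)=r_x\prod_{y<x,\ A_t\cap E_y\neq\emptyset}\big(1-|A_t\cap E_y|\,r_y\big).$$

With adjacency lists sorted once, these values take $O(\deg s_t)$ operations in total. Ordinary steps can scan lists that are shuffled once per search. So each search costs $O(|E|)$. ∎

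For general $k$, we need label sets that are never empty and never large, but whose indicators are $k$-wise independent.

**Lemma A.5 (Small nonempty sets).** Let $r=k+1$, $L=22r$ and $h\ge L$. Put $\theta=2r/h$ and $p=\theta/(1+\theta)$. There is an explicit random subset of $[h]$ whose size always lies in $[1,L]$ and whose indicators are $k$-wise independent with mean $p$.

*Proof.* Let $\nu$ be the law $\mathrm{Bin}(h,p)$, so that $\nu(x)=\nu(0)\binom hx\theta^x$. Let $\ell_1,\dots,\ell_r$ be the Lagrange basis polynomials for the points $1,\dots,r$. Put $\Omega=\{0\}\cup\{L+1,\dots,h\}$. Define $\nu'$ to be zero on $\Omega$ and equal to $\nu$ on $\{r+1,\dots,L\}$, and set

$$\nu'(j)=\nu(j)+\sum_{x\in\Omega}\nu(x)\ell_j(x)\qquad(1\le j\le r).$$

By interpolation, $\nu'$ and $\nu$ give the same integral to every polynomial of degree at most $k$. In particular, $\nu'$ has total mass one.

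We check that $\nu'(j)\ge0$. We have $|\ell_j(0)|=\binom rj$. For $x>L$,

$$|\ell_j(x)|=\binom{x-1}{r}\binom rj\frac j{x-j}\le2^x\binom rj,\qquad 2^x\nu(x)\le\nu(0)\Big(\frac{4\mathrm er}{x}\Big)^x\le\nu(0)2^{-x},$$

where the last step uses $22>8\mathrm e$. The correction to $\nu(j)$ thus has absolute value at most $2\nu(0)\binom rj$. On the other hand, $\binom hj\ge\binom rj(h/r)^j$ gives $\nu(j)\ge2^j\nu(0)\binom rj$. Hence $\nu'$ is a probability law on $\{1,\dots,L\}$.

Draw $N\sim\nu'$, and then a uniform $N$-subset of $[h]$. A given set of $j\le k$ elements is included with probability $\mathbb E\binom Nj/\binom hj=p^j$. By inclusion–exclusion, the indicators are $k$-wise independent with mean $p$. ∎

**Proof of Theorem 4.7, part 2.** Use Lemma A.5 with $h=4DL$. Then $m=2h=176(k+1)D$ and $p\le1/(44D)\le1/\Delta$.

Process the edges in order, giving each at most $2L$ labels. When $e$ is reached, its earlier adjacent edges carry at most $2D\cdot2L=h$ labels. Choose a set $F_e$ of $h$ labels that avoids them. Draw independent subsets of $F_e$ and of $[m]\setminus F_e$ as in Lemma A.5, and give $e$ their union. Then $e$ carries some label $i\in F_e$, so it is leading in $Z^i$.

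Fix any $k$ labels. Given all earlier choices, their indicators at $e$ are independent with mean $p$, however $F_e$ divides them. Hence any $k$ of the sets $Z^i$ are independent with law $\mathrm{Perc}(p)$. Each $Z^i$ is diffuse, and the steered searches form a $k$-wise independent cover.

Given the table of $\nu'$, labeling costs $O(m)$ per edge. For the $j$th edge $e$ of $A_t$ we have $q(e)=p(1-p)^{j-1}$, so each search costs $O(|E|)$. ∎
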